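# A SHORT PROOF OF QUICK CONSISTENCY FOR QUASI MAXIMUM LIKELIHOOD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfaff (1982) proved that quasi maximum likelihood estimators based on $n$ independent observations from $P$ satisfy $P^n\{n^{1/2}d(\hat P_n,P)>h\}\le\exp(-ch^2)$ for all $n$ and all $h\ge h_0$, where $d$ is the Hellinger distance. He assumed Wald-type conditions, finite metric dimension $D$ near $P$, and a local Lipschitz condition in $L^s(P)$ on the centered log-densities, with $s\ge2$ and $s>D$. We give a short proof under the same assumptions, some clauses of which turn out to be unnecessary. A pointwise bound for the maximum of a random function, followed by Hölder's inequality, takes the place of the fluctuation inequality and the shell-by-shell estimates. The argument also bounds a moment of the weighted likelihood ratio, maximized over the whole family, for all large $n$.

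*Key words and phrases.* Maximum likelihood estimation, Hellinger distance, exponential bounds, maximal inequality.

## 1. Introduction

Let $\mathscr P$ be a dominated family of probability measures which is separable in the Hellinger distance $d$. Suppose that $x_1,\dots,x_n$ are independent observations from $P\in\mathscr P$, and that $\hat P_n$ maximizes the likelihood up to a fixed factor. The main theorem of Pfaff (1982, Theorem 3.10) states that

$$P^n\{n^{1/2}d(\hat P_n,P)>h\}\le e^{-ch^2}\qquad\text{for } n\in\mathbb N,\ h\ge h_0. \tag{1.1}$$

Away from $P$, its hypotheses are of the kind introduced by Wald (1949). Near $P$, they are a dimension bound in the spirit of Le Cam (1973) and a bound on one polynomial moment of the increments of the centered log-densities. Under these hypotheses (Conditions 3.1–3.4 below) we prove that the likelihood ratios $L_{n,Q}$ of $Q^n$ to $P^n$ satisfy

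$$E\sup_{Q\in\mathscr P}\big(L_{n,Q}\,e^{cn\,d(Q,P)^2}\big)^{\tau}\le C\qquad\text{for } n\ge n_0, \tag{1.2}$$

with suitable $c,\tau>0$. Relation (1.1) then follows from Markov's inequality.

Pfaff's proof begins with an exponential consistency lemma. It then divides a neighborhood of $P$ into shells, and covers the shell at distance $\lambda n^{-1/2}$ by balls of radius $n^{-1/2}e^{-\beta\lambda^2}$, for a suitable $\beta$. The centers are handled by the Hellinger affinity. The oscillation on each ball is handled by a fluctuation inequality, whose chaining proof is sketched in that paper and which involves passing to new separable versions.

Related bounds are known under other hypotheses. Ibragimov and Has'minskii (1981, Theorem I.5.1) and Sieders and Dzhaparidze (1987) treat Euclidean parameters and continuous criterion functions, and they too combine pointwise bounds with estimates of oscillation. Birgé and Massart (1993) and Wong and Shen (1995) use bracketing entropy and empirical process inequalities; see Kaji (2026) for a recent result on rates in that setting. Barnes and Dytso (2026) obtain sub-Gaussian tails for a smooth scalar model with a sub-Gaussian Lipschitz envelope. The aim of proving an inequality of the form (1.2) is taken from Golubev and Spokoiny (2009), who trace a version of it to Ibragimov and Has'minskii. They assume exponential moments for the centered increments, which are not assumed here.

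The present proof estimates no oscillation. Consider the maximum of a random function on a finite set, and nets of mesh $2^{-k}$ in that set. Take the first $k$ for which some net point comes within $1/k$ of the maximum. Unless $k=1$, this point exceeds its neighbor in the preceding net by more than $k^{-2}$. That is an unlikely event involving only two points. Hölder's inequality combines its probability with the affinity at the net point, and a single convergent series gives (1.2) near $P$ (Lemmas 4.1 and 4.2). There is no sum of increments along a chain, and no covering that depends on $h$. Away from $P$, Hölder's inequality applied to cyclic shifts of the sample gives (1.2) directly (Lemma 4.3).

Several ingredients are borrowed. Dyadic nets come from Kolmogorov's continuity criterion; see Krätschmer and Urusov (2021) for metric spaces. Stopping at a level that depends on the sample is familiar from bracketing arguments such as that of Ossiander (1987). Pfaff represents each of his small balls by a point of nearly maximal expected log-likelihood, and we use this device at every scale. Averaging over arrangements of the sample into blocks goes back to Hoeffding (1963, Section 5), and the final compactness argument is Wald's. Apart from elementary inequalities, the only result we quote is the classical moment bound (2.3), which Pfaff also uses.

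Section 2 fixes the setting, Section 3 states the conditions and the results, and Section 4 contains the proofs.

## 2. Preliminaries

Let the measures $Q\in\mathscr P$ on $(X,\mathscr A)$ have finite densities $h_Q$ relative to a $\sigma$-finite measure $\nu$, and put

$$d(Q,R)^2=1-\int (h_Qh_R)^{1/2}\,d\nu .$$

Thus $d\le1$. We write $B(Q,r)$ for open balls and fix a countable dense set $S\subseteq\mathscr P$. The measure $P\in\mathscr P$ is fixed. When the sample size is $n$, the symbol $E$ denotes expectation under $P^n$, and $\|\cdot\|_s$ is the corresponding $L^s$ norm.

As in Pfaff (1982), the estimators are defined in terms of given separable versions of the likelihood. These are measurable functions $f_{n,Q}:X^n\to[0,\infty)$ with two properties:

- for each $n$ and $Q$, $f_{n,Q}(x)=\prod_{i=1}^n h_Q(x_i)$ for $\nu^n$-almost all $x$;
- for each $n$, $Q$ and $x$, some sequence $Q_j\in S$ satisfies $Q_j\to Q$ and $f_{n,Q_j}(x)\to f_{n,Q}(x)$.

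Their existence is discussed by Strasser (1981).

**2.1. DEFINITION.** Let $0<\gamma\le1$. Measurable maps $\hat P_n:X^n\to\mathscr P$, $n\in\mathbb N$, are *quasi maximum likelihood estimators for $P$ with coefficient $\gamma$* if, for each $n$, the inequality $f_{n,\hat P_n}\ge\gamma\sup_Q f_{n,Q}$ holds $P^n$-almost everywhere on the set where this supremum is finite.

**2.2. DEFINITION.** A set $V\subseteq\mathscr P$ is *finite-dimensional with dimension $D>0$* if there is $C_0<\infty$ such that, whenever $Q\in V$ and $0<r<R$, at most $C_0(R/r)^D$ balls of radius $r$ with centers in $V$ suffice to cover $B(Q,R)\cap V$.

Put $L_{n,Q}=f_{n,Q}/f_{n,P}$ and $g_Q=h_Q/h_P$, with the value $0$ on the null sets where the denominators vanish. For open $U\subseteq\mathscr P$ and $c\ge0$, the two properties of $f_{n,Q}$ and the continuity of $d$ give

$$\sup_{Q\in U}L_{n,Q}\,e^{cn\,d(Q,P)^2}=\sup_{Q\in U\cap S}\ e^{cn\,d(Q,P)^2}\prod_{i=1}^n g_Q(x_i)\qquad P^n\text{-a.e.} \tag{2.1}$$

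Hence only countable suprema occur below. The supremum of an empty family is taken to be $0$. By independence,

$$E\prod_{i=1}^n g_Q(x_i)^{1/2}=\big(1-d(Q,P)^2\big)^n\le e^{-n\,d(Q,P)^2}. \tag{2.2}$$

Finally, for each $s\ge2$ there is $b_s<\infty$ such that independent, identically distributed, centered random variables satisfy

$$\|Z_1+\dots+Z_n\|_s\le b_s\,n^{1/2}\|Z_1\|_s . \tag{2.3}$$

This is a standard form of the Marcinkiewicz–Zygmund inequality; see Dharmadhikari and Jogdeo (1969, Theorem 2).

## 3. Convergence relative to the Hellinger distance

Call an open set $U\subseteq\mathscr P$ a *Wald set* if there are $m\in\mathbb N$ and $p,q>1$, with $1/p+1/q=1$, such that

$$\int\Big(\sup_{Q\in U}f_{m,Q}^{1/p}\Big)f_{m,P}^{1/q}\,d\nu^m<1 .$$

This integral equals $E\sup_{Q\in U}L_{m,Q}^{1/p}$.

**3.1. CONDITION.** For some compact $K\subseteq\mathscr P$, the set $\mathscr P\setminus K$ is a Wald set.

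**3.2. CONDITION.** Each point of $K\setminus\{P\}$ is the center of a ball which is a Wald set.

**3.3. CONDITION.** Some ball $B(P,\delta')$ is finite-dimensional with dimension $D$.

**3.4. CONDITION.** On some ball $B(P,\delta'')$ the functions $\log h_Q$ are $P$-integrable, and there are $s\ge2$, with $s>D$, and $C_1<\infty$ such that $\ell_Q=\log h_Q-\int\log h_Q\,dP$ satisfies

$$\int|\ell_Q-\ell_R|^s\,dP\le C_1\,d(Q,R)^s\qquad\text{for } Q,R\in B(P,\delta'').$$

**3.5. THEOREM.** *Under Conditions 3.1–3.4 there are $c,\tau>0$, $C<\infty$ and $n_0\in\mathbb N$ for which (1.2) holds.*

PROOF. See Section 4.4.

The next result is Pfaff's theorem.

**3.6. THEOREM.** *Assume Conditions 3.1–3.4, and let $(\hat P_n)$ be quasi maximum likelihood estimators for $P$, with any coefficient $\gamma\in(0,1]$.*

(i) *There are $a>0$ and $\varepsilon_0>0$ such that*
$$P^n\{n^{1/2}d(\hat P_n,P)>a(\log(1/\varepsilon))^{1/2}\}\le\varepsilon\qquad\text{for } n\in\mathbb N,\ 0<\varepsilon\le\varepsilon_0 .$$

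(ii) *There are $c>0$ and $h_0>0$ for which (1.1) holds.*

(iii) *Assertions (i) and (ii) are equivalent. They imply that for every $u>0$ there are $a>0$ and $C_u<\infty$ with*
$$P^n\{n^{1/2}d(\hat P_n,P)>a(u\log n)^{1/2}\}\le C_u\,n^{-u}\qquad\text{for } n\in\mathbb N .$$

PROOF. See Section 4.5.

**3.7. REMARK.** Our conditions are Conditions 3.1, 3.2, 3.7 and 3.8 of Pfaff (1982) with three clauses removed. We do not require that $P\in K$, that $\int|\log h_Q|\,dP$ be bounded uniformly near $P$, or that the integral defining a Wald set be finite for some ball around $P$. By Lemma 4.2, the last of these follows from Conditions 3.3 and 3.4.

## 4. Proofs

A subset of a metric space is called *$r$-separated* if its distinct points are at distance at least $r$.

**4.1. LEMMA (Maximal inequality).** *Let $s\ge1$, $s>D>0$, $0<\tau<1-D/s$ and $A\ge1$. Let $(Y_t)$ be integrable random variables indexed by a countable metric space $(T,\rho)$. Suppose that*

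(a) *$\|Y_t-Y_u-E(Y_t-Y_u)\|_s\le A\,\rho(t,u)$ for $t,u\in T$;*

(b) *$\sum_{t\in N}(Ee^{Y_t})^\tau\le A'r^{-D}$ for every $r\in(0,1]$ and every finite $r$-separated $N\subseteq T$.*

*Then $E\sup_{t\in T}e^{\tau Y_t}$ is bounded by a finite constant depending only on $A,A',s,D,\tau$.*

PROOF. By monotone convergence we may assume that $T$ is finite. For each $k\ge1$, go through $T$ in order of decreasing $EY_t$, breaking ties arbitrarily. Keep a point unless its distance from a point already kept is less than $2^{-k}$. The kept points form a $2^{-k}$-separated set $N_k$, and $N_k=T$ for large $k$. For each $t\in T$ we can fix a point $\pi_kt\in N_k$ with

$$\rho(t,\pi_kt)<2^{-k}\qquad\text{and}\qquad EY_t\le EY_{\pi_kt}.$$

Let $G_{1,t}$ be the sure event, and for $k\ge2$ let $G_{k,t}=\{Y_t-Y_{\pi_{k-1}t}>k^{-2}\}$. The difference in this event has nonpositive mean. Hence (a) and Markov's inequality give

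$$\Pr(G_{k,t})\le(2Ak^22^{-k})^s. \tag{4.1.1}$$

This also holds for $k=1$, because $A\ge1$.

Now fix a sample point and put $M=\max_{t\in T}Y_t$. Let $k$ be the least index for which some $t\in N_k$ has $Y_t\ge M-1/k$. If $k\ge2$, minimality gives $Y_{\pi_{k-1}t}<M-1/(k-1)$, and so

$$Y_t-Y_{\pi_{k-1}t}>\frac1{k-1}-\frac1k>k^{-2}.$$

In either case $G_{k,t}$ occurs and $M\le Y_t+1$. Therefore, at every sample point,

$$e^{\tau M}\le e^\tau\sum_{k\ge1}\ \sum_{t\in N_k}e^{\tau Y_t}\,1_{G_{k,t}}. \tag{4.1.2}$$

By Hölder's inequality, $E(e^{\tau Y_t}1_{G_{k,t}})\le(Ee^{Y_t})^\tau\Pr(G_{k,t})^{1-\tau}$. Taking expectations in (4.1.2) and using (4.1.1) and (b), we get

$$Ee^{\tau M}\le e^\tau A'\sum_{k\ge1}2^{kD}\,(2Ak^22^{-k})^{s(1-\tau)} .$$

The series converges because $s(1-\tau)>D$. □

For open $U\subseteq\mathscr P$ write

$$J_n(U;c,\tau)=E\sup_{Q\in U}\big(L_{n,Q}\,e^{cn\,d(Q,P)^2}\big)^\tau .$$

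**4.2. LEMMA (Near $P$).** *Assume Conditions 3.3 and 3.4. If $\delta=\min(\delta',\delta'')$ and $0<\tau<1-D/s$, then $\sup_n J_n(B(P,\delta);1,\tau/2)<\infty$.*

PROOF. We apply Lemma 4.1 with $T=B(P,\delta)\cap S$, $\rho=n^{1/2}d$ and

$$Y_Q=\tfrac12\sum_{i=1}^n\log g_Q(x_i)+\tfrac12\rho(Q,P)^2 .$$

These variables are integrable by Condition 3.4. The centered version of $Y_Q-Y_R$ is $\frac12\sum_i(\ell_Q-\ell_R)(x_i)$. By (2.3) and Condition 3.4, assumption (a) holds with $A=\max(1,b_sC_1^{1/s})$.

By (2.2), $Ee^{Y_Q}\le e^{-\rho(Q,P)^2/2}$. Let $N\subseteq T$ be $r$-separated for $\rho$, where $r\le1$. An open ball of $\rho$-radius $r/2$ contains at most one point of $N$. So by Condition 3.3, for each $j\in\mathbb N$ at most $C_0(2j/r)^D$ points $Q\in N$ have $\rho(Q,P)<j$. Consequently

$$\sum_{Q\in N}(Ee^{Y_Q})^\tau\le C_0\,(2/r)^D\sum_{j\ge1}j^De^{-\tau(j-1)^2/2},$$

which is (b). None of the constants depends on $n$, and $E\sup_{Q\in T} e^{\tau Y_Q}=J_n(B(P,\delta);1,\tau/2)$ by (2.1). □

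**4.3. LEMMA (Away from $P$).** *If $U$ is a Wald set with constants $m$ and $p$, there is $c>0$ such that $J_n(U;c,1/(2p))\le1$ for all $n\ge m$.*

PROOF. Choose $c>0$ with $E\sup_{Q\in U}L_{m,Q}^{1/p}\le e^{-cm/p}$. Let $w$ be the largest multiple of $m$ not exceeding $n$, so that $w>n/2$. Reading indices modulo $n$, put

$$Z=\sup_{Q\in U\cap S}\ \prod_{j=1}^n g_Q(x_j),\qquad H_i=\sup_{Q\in U\cap S}\ \prod_{j=i+1}^{i+w}g_Q(x_j)^{1/p}\quad(i=1,\dots,n).$$

The window defining $H_i$ splits into $w/m$ independent blocks of length $m$. Taking the supremum in each block separately and using (2.1) gives $EH_i\le e^{-cw/p}$.

Each observation lies in exactly $w$ of the $n$ windows, so $Z^{w/p}\le H_1\cdots H_n$. By Hölder's inequality,

$$EZ^{w/(np)}\le\prod_{i=1}^n(EH_i)^{1/n}\le e^{-cw/p},\qquad\text{that is,}\qquad E(Ze^{cn})^{w/(np)}\le1 .$$

By Jensen's inequality, the last bound remains true with the smaller exponent $1/(2p)$. The assertion follows from (2.1) and $d\le1$. □

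**4.4. PROOF OF THEOREM 3.5.** Let $\delta$ be as in Lemma 4.2. By Condition 3.2, finitely many Wald sets cover the compact set $K\setminus B(P,\delta)$. Together with $\mathscr P\setminus K$ and $B(P,\delta)$, they form a finite open cover $U_1,\dots,U_l$ of $\mathscr P$.

Lemmas 4.2 and 4.3 provide $c_i,\tau_i>0$ such that $J_n(U_i;c_i,\tau_i)$ is bounded for $n\ge n_0$, with one $n_0$ for all $i$. Put $c=\min c_i$ and $\tau=\min\tau_i$. Since $y^\tau\le1+y^{\tau_i}$ for $y\ge0$,

$$J_n(\mathscr P;c,\tau)\le\sum_{i=1}^l\big(1+J_n(U_i;c_i,\tau_i)\big).$$

This proves (1.2). □

**4.5. PROOF OF THEOREM 3.6.** Take $c,\tau,C,n_0$ from Theorem 3.5 and put $\beta=c\tau$. For $n\ge n_0$, relation (1.2) shows that $\sup_Qf_{n,Q}$ is finite $P^n$-almost everywhere. Definition 2.1 then gives $L_{n,\hat P_n}\ge\gamma$ almost everywhere, and (1.2) yields

$$E\exp\{\beta n\,d(\hat P_n,P)^2\}\le C\gamma^{-\tau}.$$

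For $n<n_0$ the left side is at most $e^{\beta n_0}$, because $d\le1$. So it is bounded for all $n$ by some $C_2>1$, and Markov's inequality gives

$$P^n\{n^{1/2}d(\hat P_n,P)>h\}\le C_2e^{-\beta h^2}\le e^{-\beta h^2/2}\qquad\text{for } h\ge h_0=(2\beta^{-1}\log C_2)^{1/2}.$$

This is (ii).

In (i) we may always take $\varepsilon_0<1$. With $c$ now denoting the constant in (1.1), the substitution $\varepsilon=e^{-ch^2}$, $\varepsilon_0=e^{-ch_0^2}$, $a=c^{-1/2}$ turns (ii) into (i) and conversely. Finally, put $C_u=1/\varepsilon_0$. If $n^{-u}\le\varepsilon_0$, the bound in (iii) follows from (i) with $\varepsilon=n^{-u}$. Otherwise $C_un^{-u}>1$, and the bound is trivial. □
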